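# The Optimal Rényi-metric Privacy Budget of Covariant Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

AloePri (Lin et al., 2026) hides a prompt from an LLM server by perturbing its tokens, permuting the vocabulary, and adding Gaussian noise to the permuted weights. Its privacy theorem gives a Rényi-metric differential privacy budget of order 2 that deteriorates with the vocabulary size and the singular values of the weights. We show that the budget is governed by one swap of two tokens. Let $s$ be the largest squared distance between two token vectors, in units of the noise, and let $\epsilon_1$ be the perturbation parameter. One swap leaks at most an explicit one-dimensional divergence $b_\alpha(\epsilon_1,s)$. For every order $\alpha$, and all $(\epsilon_1,s)$ outside a bounded set depending only on $\alpha$, we prove that $b_\alpha$ is a valid budget for every vocabulary size and prompt length. No smaller budget depending only on $(\alpha,\epsilon_1,s)$ is valid for the mechanism that Lin et al. analyze. Inside the bounded set we determine the optimum up to a factor of 2. We also show that the earlier formula fails for some parameters because of a rounding step in its proof.

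## 1 Introduction

Clients of a hosted large language model (LLM) must send their prompts to a server that they may not trust. Covariant obfuscation, introduced by Lin et al. [1], addresses this by transforming the prompt and the model together. In their system AloePri, the server receives permuted token indices and a noisy, correspondingly permuted embedding table. A privacy analysis of this design should meet three requirements.

1. **Scalability.** The budget should not grow with the vocabulary, which can exceed $10^5$ tokens.
2. **Coverage.** It should hold at every Rényi order and at every distance between prompts.
3. **Tightness.** It should come with a lower bound, so that one can tell how much protection the weight noise provides.

The main theorem of [1, Theorem 4] uses Rényi-metric differential privacy (RmDP) of order 2. For a vocabulary of size $n$, it states the budget

$$
\epsilon_{\rm old}=\begin{cases}\epsilon_1-\dfrac{\epsilon_1^2}{4(n-1)\epsilon_2},&\epsilon_1\le 2(n-1)\epsilon_2,\\[6pt](n-1)\epsilon_2,&\text{otherwise,}\end{cases}
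\qquad
\epsilon_2=\pi^2\sum_{*\in\{e,h\}}\frac{\lambda_1^2(W_*)+\lambda_2^2(W_*)}{2\sigma_*^2}.
\tag{1}
$$

Here $W_e,W_h$ are the embedding and head matrices, $\lambda_1,\lambda_2$ denote the top two singular values, and $\sigma_e,\sigma_h$ are the noise levels.

The factor $n-1$ in (1) reflects the main difficulty. RmDP asks for a divergence that is linear in the distance between prompts, while chaining Gaussian guarantees gives a quadratic bound. Ordinary composition does not apply directly, because the perturbation couples the tokens and overlapping swaps share noise.

In this paper, we use the fact that the perturbation is generated by an Ewens random permutation. Conditioning such a permutation outside a block of tokens leaves a shifted Ewens permutation inside the block. This yields a composition theorem, which reduces the analysis to small vocabularies.

Our contributions are as follows.

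- We prove a block composition theorem for permutations observed in Gaussian noise. (Section 4)
- We prove that AloePri satisfies RmDP with budget $b_\alpha(\epsilon_1,s)$ outside a bounded set of parameters, and with budget $2b_\alpha(\epsilon_1,s)$ everywhere. In the second branch of (1), our budget is smaller by a factor exceeding $n-1$. (Section 5.1)
- We prove a lower bound for every model. It equals $b_\alpha(\epsilon_1,s)$ when $n=2$. (Section 5.2)
- We give a counterexample to (1), and show that our budget is always strictly below the one that the argument of [1] does establish. (Section 5.3)

## 2 Related Works

### 2.1 Analyses of Covariant Obfuscation

The closest work is [1], whose mechanism, metric and privacy definition we keep. We know of no later improvement of its privacy theorem. Gu et al. [2] attack AloePri by multiplying obfuscated weights so that the secret matrices cancel. They empirically recover over 98% of the vocabulary permutation on three models. Our counterexample uses a cancellation of this kind, which also appears among the attacks considered in [1].

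### 2.2 Methods for Privacy Accounting

**Metric and Group Privacy.** RmDP combines metric privacy [3] with Rényi privacy [4]. A version with squared distances was studied as concentrated geo-privacy [5]. General group privacy bounds for concentrated privacy are quadratic [6]. Bun, Nelson and Stemmer [7] showed that group privacy behaves like composition for independent local randomizers. We obtain similar behavior for a mechanism with dependent coordinates.

**Amplification by Noise.** Balle et al. [8] and Grosse et al. [9] bound the privacy gained by noisy post-processing. Mironov, Talwar and Zhang [10] reduce the sampled Gaussian mechanism on adjacent inputs to one-dimensional mixtures. Our extremal pair is also one-dimensional, but it must control inputs at all distances.

**Random Permutations.** The law we use is the Ewens distribution [11], also called the Mallows model with Cayley distance [12]. Mallows models were used for private shuffling in [13].

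## 3 Preliminaries

### 3.1 System Model

Let $n\ge2$. A permutation in $S_n$ acts on a prompt $x\in[n]^l$ by renaming its tokens. Write $|\pi|=n-\operatorname{cyc}(\pi)$ for the least number of transpositions with product $\pi$, where $\operatorname{cyc}$ counts cycles. The metric of [1] is

$$d(x,x')=\min\{|\pi|:\pi x=x'\},$$

with $\min\emptyset=\infty$. For $\epsilon_1>0$, the token perturbation $\mathcal M_1(x)$ outputs $y$ with probability proportional to $e^{-\epsilon_1d(x,y)}$.

Let $\sigma_e,\sigma_h$ be the standard deviations of the noise added to the entries of $W_e,W_h$. Define the *token table* and its squared diameter by

$$w_i=\big(W_e[i,:]/\sigma_e,\ W_h[:,i]/\sigma_h\big),\qquad s=\max_{i,j}\|w_i-w_j\|^2>0.$$

With a uniform key $g\in S_n$ and independent standard Gaussian vectors $Z_i$, the mechanism is

$$\mathcal M(x)=\big(g\mathcal M_1(x),\,T\big),\qquad T_{g(i)}=w_i+Z_i .$$

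### 3.2 Threat Model

The server knows the plaintext model and has unlimited computing power. Its view in AloePri is a randomized function of $\mathcal M(x)$, since the remaining key matrices are sampled independently. Our upper bounds therefore apply to AloePri. Our optimality statements concern $\mathcal M$, the mechanism to which [1, Appendix C] also reduces.

**Definition 1 (RmDP [1]).** A mechanism $\mathcal M$ satisfies $(\alpha,\epsilon,d)$-RmDP if $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\epsilon\, d(x,x')$ whenever $d(x,x')<\infty$.

Here $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int P^\alpha Q^{1-\alpha}$ for $\alpha>1$, and $D_1$ is the Kullback–Leibler divergence. We write $\epsilon^*_\alpha$ for the least valid budget of $\mathcal M$.

### 3.3 Notations

Put $\theta=e^{\epsilon_1}$, $p=\theta/(1+\theta)$ and $q=1-p$. The central quantity is

$$b_\alpha(\epsilon_1,s)=D_\alpha\Big(p\,\mathcal N(s,2s)+q\,\mathcal N(-s,2s)\ \Big\|\ q\,\mathcal N(s,2s)+p\,\mathcal N(-s,2s)\Big).$$

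It is the divergence of binary randomized response observed in Gaussian noise. Without the noise, the divergence is $r_\alpha(\epsilon_1)=D_\alpha((p,q)\|(q,p))$. Thus $b_\alpha\le r_\alpha<\epsilon_1$. For $\alpha>1$ we also use

$$
u_\alpha(\epsilon_1,s)=\begin{cases}\epsilon_1,&\epsilon_1\le s,\\[2pt] \epsilon_1-\dfrac{(\epsilon_1-s)^2}{4(\alpha-1)s},&s\le\epsilon_1\le(2\alpha-1)s,\\[6pt] \alpha s,&\epsilon_1\ge(2\alpha-1)s.\end{cases}
$$

The standard normal distribution function is $\Phi$.

## 4 Noisy Permutation Experiments

We first remove the key and the prompt from the problem, and then state two composition theorems. The proofs are in Appendix A.

### 4.1 Definition and Property

For $\sigma\in S_n$, let $\mu_\sigma(\varphi)\propto\theta^{-|\varphi\sigma^{-1}|}$ be the Ewens law centered at $\sigma$. Its normalization follows from

$$\sum_{\varphi\in S_n}\theta^{\operatorname{cyc}(\varphi)}=(\theta)_n:=\theta(\theta+1)\cdots(\theta+n-1).$$

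Let $P_\sigma$ be the law of $Y=(w_{\varphi(i)}+Z_i)_{i\in[n]}$ with $\varphi\sim\mu_\sigma$, and put

$$\Delta_\alpha(\sigma)=D_\alpha(P_{\rm id}\|P_\sigma).$$

Relabeling coordinates gives $D_\alpha(P_\rho\|P_\sigma)=\Delta_\alpha(\sigma\rho^{-1})$.

**Lemma 1.** $\mathcal M_1(x)$ has the law of $\pi x$ with $\pi\sim\mu_{\rm id}$. Moreover, $D_\alpha(\mathcal M(x)\|\mathcal M(\sigma x))\le\Delta_\alpha(\sigma)$ for all $\alpha\ge1$.

To prove a budget $\epsilon$, it therefore suffices to show $\Delta_\alpha(\sigma)\le\epsilon|\sigma|$ for all $\sigma$.

### 4.2 Composition Theorems

Without weight noise, $t$ swaps cost no more than $t$ independent randomized responses.

**Theorem 1 (Swap Composition).** For $\alpha>1$, we have $D_\alpha(\mu_{\rm id}\|\mu_\sigma)\le|\sigma|\,r_\alpha(\epsilon_1)$.

The next theorem accounts for the noise block by block. Let $f_k$ be the supremum of $\Delta_\alpha(\sigma)$ over $\sigma\in S_k$ and all tables of $k$ tokens with squared diameter at most $s$.

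**Theorem 2 (Block Composition).** Let $\alpha>1$, and let $B_1,\dots,B_t\subseteq[n]$ be disjoint. If $\sigma=\sigma'h$ with $h\in\prod_j\operatorname{Sym}(B_j)$, then

$$\Delta_\alpha(\sigma)\le|\sigma'|\,r_\alpha(\epsilon_1)+\sum_{j=1}^tf_{|B_j|}.$$

## 5 Security Analysis

### 5.1 Privacy Budget of Private Tokens

Our main result is proved in Appendix B.

**Theorem 3.** Write $b=b_\alpha(\epsilon_1,s)$. The following hold for every vocabulary size, prompt length and model.

1. AloePri satisfies $(\alpha,b,d)$-RmDP, and indeed $\epsilon^*_\alpha\le b$, in each of these cases:
   - (a) $s\ge6\epsilon_1+4\ln(24\alpha)$;
   - (b) $\epsilon_1\ge\max\{6,\,2\alpha s\}$;
   - (c) $\epsilon_1\ge C_\alpha$, where $C_\alpha$ depends only on $\alpha$;
   - (d) $\alpha=1$.

2. For all $\alpha>1$ and all $\epsilon_1,s>0$,
$$\epsilon_\alpha^*\le\min\Big\{2b,\ \frac{b+r_\alpha(\epsilon_1)}2,\ u_\alpha(\epsilon_1,s)\Big\}.$$

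3. For all parameters, if $x'$ is obtained from $x$ by $t$ disjoint swaps, then $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le tb$.

Cases (a) and (c) together cover all $(\epsilon_1,s)$ outside a bounded set. Part 3 includes the replacement of $t$ sensitive tokens by distinct tokens absent from the prompt.

### 5.2 Optimality

The following lower bound is proved in Appendix C.

**Theorem 4.** Let $l\ge2$ and $\alpha\ge1$, and suppose that

$$\epsilon_1':=\ln\frac{\theta^2}{(2n-3)\theta+(n-1)(n-2)}>0 .$$

Then every model satisfies $\epsilon^*_\alpha\ge b_\alpha(\epsilon_1',s)$.

For $n=2$ we have $\epsilon_1'=\epsilon_1$. Hence the budget in Theorem 3(1) is the least valid function of $(\alpha,\epsilon_1,s)$. For the remaining parameters, Theorem 3(2) determines both that least budget and its saving over $r_\alpha$ within a factor of 2.

For general $n$ and $\theta\ge3n$, we have $\epsilon_1'>\epsilon_1-\ln(3n)$. In the cases of Theorem 3(1), each individual model then satisfies

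$$b_\alpha(\epsilon_1-\ln(3n),\,s)\le\epsilon_\alpha^*\le b_\alpha(\epsilon_1,s).$$

A token survives $\mathcal M_1$ with probability $\theta/(\theta+n-1)$. The condition $\theta\ge3n$ thus says that roughly three quarters or more of the tokens survive.

**Remark 1.** Appendix B.4 shows that $b_\alpha\ge(1-2\alpha e^{\epsilon_1/2-s/4})\,r_\alpha$ for $\alpha>1$. When token vectors are far apart, weight noise improves the worst-case budget only by an exponentially small fraction. This is consistent with the attack in [2].

### 5.3 Comparison with the Previous Theorem

At distance $t$, the argument of [1] bounds the divergence by the minimum of $\epsilon_1(t-i)+\epsilon_2i^2$ over *integers* $0\le i\le t$. Formula (1) results from replacing the integer minimizer by the real one. This step is not valid in general.

**Proposition 5.** There is an instance of AloePri for which $\epsilon_{\rm old}<9.994$, while the server's views of two prompts at distance 1 have order-2 divergence above $9.9999$.

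The proof is in Appendix C. At $t=1$ the integer minimum is $\min\{\epsilon_1,\epsilon_2\}$, so the argument of [1] certifies no budget below this value. Since $\|(e_i-e_j)^\top W\|^2\le2\lambda_1^2(W)$, we have $s\le4\epsilon_2/\pi^2$. Theorem 3(2) therefore gives, for all parameters,

$$\epsilon_2^*\le\min\{r_2(\epsilon_1),\,2s\}<\min\{\epsilon_1,\epsilon_2\}.$$

In the second branch of (1), we replace $(n-1)\epsilon_2$ by at most $2s$. To see the size of the gain, suppose that all $w_i$ have equal norm and that the hidden size is $d_0$. Then $\lambda_1^2(W)\ge\|W\|_F^2/d_0$ gives $\epsilon_2\ge ns/d_0$, so the gain is at least $n(n-1)/(2d_0)$. For $n=150{,}000$ and $d_0=5120$, this exceeds $2\cdot10^6$.

## 6 Discussion and Future Work

**Remaining Parameters.** We conjecture that $\epsilon_\alpha^*\le b_\alpha$ always holds. For $\alpha>1$ we have not proved this on the bounded set left by Theorem 3(1). We have also not made $C_\alpha$ explicit.

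**Scope of the Guarantee.** As in [1], the analysis treats one perturbed prompt. Prompts with different patterns of repeated tokens are at infinite distance, so RmDP does not protect those patterns.

## 7 Conclusion

Outside a bounded set of parameters, two tokens form the exact worst case for the privacy of covariant obfuscation. Inside that set, they do so up to a factor of 2. The resulting budget depends on the model only through the diameter of its token table.

## References

[1] Y. Lin, Q. Zhang, W. Ruan, D. Zhang, J. Hong, Y. Wu, H. Xia, Y. Mao, S. Zhong. Towards privacy-preserving LLM inference via covariant obfuscation. arXiv:2603.01499, 2026.

[2] Y. Gu, G. Li, Z. Zhao, S. Gao, R. Jin. When secrets reveal themselves: Vulnerabilities of covariant transformations in private LLM inference and a low-rank remedy. arXiv:2612.31451, 2026.

[3] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS, 2013.

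[4] I. Mironov. Rényi differential privacy. CSF, 2017.

[5] Y. Liang, K. Yi. Concentrated geo-privacy. CCS, 2023.

[6] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. arXiv:1605.02065, 2016.

[7] M. Bun, J. Nelson, U. Stemmer. Heavy hitters and the structure of local privacy. PODS, 2018.

[8] B. Balle, G. Barthe, M. Gaboardi, J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. NeurIPS, 2019.

[9] L. Grosse, S. Saeidian, T. Oechtering, M. Skoglund. Bounds on the privacy amplification of arbitrary channels via the contraction of $f_\alpha$-divergence. arXiv:2501.11473, 2025.

[10] I. Mironov, K. Talwar, L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

[11] W. Ewens. The sampling theory of selectively neutral alleles. Theoretical Population Biology, 1972.

[12] M. Fligner, J. Verducci. Distance based ranking models. JRSS B, 1986.

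[13] C. Meehan, A. Roy Chowdhury, K. Chaudhuri, S. Jha. A shuffling framework for local differential privacy. arXiv:2106.06603, 2021.

[14] S. Verdú. Mismatched estimation and relative entropy. IEEE Transactions on Information Theory, 2010.

[15] C. Borell. The Brunn–Minkowski inequality in Gauss space. Inventiones Mathematicae, 1975.

[16] D. Blackwell. Equivalent comparisons of experiments. Annals of Mathematical Statistics, 1953.

## Appendix A. Proof of the Composition Theorems

In the appendices we write $\epsilon=\epsilon_1$ and $a=\alpha-1$, and we drop the subscript $\alpha$ when it is fixed. For $\alpha>1$, put

$$\Psi(y,y')=y^\alpha y'^{-a},\qquad K=e^{ar}=\frac{\theta^\alpha+\theta^{-a}}{1+\theta}=\frac{\cosh((\alpha-\frac12)\epsilon)}{\cosh(\epsilon/2)}.$$

The function $\Psi$ is convex and homogeneous of degree one, hence subadditive. In particular, $e^{aD_\alpha}$ is jointly convex.

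We also use data processing and adaptive composition [4]. The latter says that if observation $j$ has conditional divergence at most $c_j$ for every history, then the whole sequence has divergence at most $\sum_jc_j$.

### A.1 Lengths in a Coset

Multiplication by a transposition splits a cycle if its two points lie in that cycle. Otherwise it merges two cycles.

Let $\pi_0$ be a shortest element of a coset $\pi\operatorname{Sym}(B)$. No cycle of $\pi_0$ contains two points of $B$, since that cycle could otherwise be split. The transpositions in a shortest factorization of $h\in\operatorname{Sym}(B)$ form a forest on $B$. Multiplying $\pi_0$ by them in turn therefore merges two cycles at each step. Hence

$$|\pi_0h|=|\pi_0|+|h|\qquad\text{for all }h\in\operatorname{Sym}(B).\tag{2}$$

### A.2 Proof of Lemma 1

Let $B$ be the set of tokens absent from $x$. If nonempty, $\{\pi:\pi x=y\}$ is a coset of $\operatorname{Sym}(B)$ with minimum length $d(x,y)$. By (2), its probability under $\mu_{\rm id}$ is proportional to $\theta^{-d(x,y)}$. This proves the first claim.

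Consequently $\mathcal M_1(\sigma x)$ can be generated as $\varphi x$ with $\varphi\sim\mu_\sigma$. The permutation $g'=g\varphi$ is uniform and independent of $(\varphi,Z)$. We have

$$\mathcal M(\sigma x)=(g'x,T),\qquad T_{g'(i)}=w_{\varphi(i)}+Z_{\varphi(i)}.$$

Thus $\mathcal M(\sigma x)$ is obtained from $P_\sigma$ by a randomized map that does not depend on $\sigma$. Data processing gives the second claim. ∎

### A.3 Proof of Theorem 1

We differentiate in the order, in the manner of the Herbst argument. Write $\sigma=\tau_1\cdots\tau_t$ as a product of $t=|\sigma|$ transpositions, and let $\sigma_j=\tau_1\cdots\tau_j$. Since $\mu_{\sigma_j}(\varphi)=\mu_{\sigma_{j-1}}(\varphi\tau_j)$, the function $L_j=\ln(\mu_{\sigma_{j-1}}/\mu_{\sigma_j})$ satisfies

$$|L_j|=\epsilon,\qquad L_j(\varphi\tau_j)=-L_j(\varphi).$$

For $\beta\ge1$, let $\nu_\beta$ be the probability measure proportional to $\mu_{\rm id}^\beta\mu_\sigma^{1-\beta}$. Its masses at $\varphi$ and $\varphi\tau_j$ differ by a factor of at most $\theta^{2\beta-1}$. Summing over these pairs gives $\mathbb E_{\nu_\beta}L_j\le\epsilon\tanh((\beta-\frac12)\epsilon)$. Therefore

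$$\frac{d}{d\beta}\ln\sum_\varphi\mu_{\rm id}^\beta\mu_\sigma^{1-\beta}=\sum_j\mathbb E_{\nu_\beta}L_j\le t\epsilon\tanh\big((\beta-\tfrac12)\epsilon\big).$$

Integrating over $[1,\alpha]$ gives $aD_\alpha(\mu_{\rm id}\|\mu_\sigma)\le t\ln K$. ∎

### A.4 Proof of Theorem 2

Let $H=\prod_j\operatorname{Sym}(B_j)$. We reveal the coset $\varphi H$, then the coordinates of $Y$ outside the blocks, and then $Y_{B_1},\dots,Y_{B_t}$.

Because $h\in H$, the coset has the same law under $\mu_\sigma$ as under $\mu_{\sigma'}$. By Theorem 1, revealing it costs at most $|\sigma'|r$. The coset determines $\varphi$ outside the blocks, so those coordinates cost nothing further.

Now fix the coset and a block $B=B_j$. Condition also on the values of $\varphi$ outside $B$. Then $\varphi=\varphi_0\eta$ with $\eta\in\operatorname{Sym}(B)$, where we take $\varphi_0$ to be increasing on $B$. The subtable $(w_{\varphi_0(i)})_{i\in B}$ depends only on the coset.

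Write $\sigma^{-1}\varphi_0=\pi_0\rho^{-1}$, with $\pi_0$ as in (2) and $\rho\in\operatorname{Sym}(B)$. Length is invariant under conjugation, so

$$|\varphi_0\eta\sigma^{-1}|=|\pi_0\rho^{-1}\eta|=|\pi_0|+|\eta\rho^{-1}|.$$

Under $\mu_\sigma$, the conditional law of $Y_B$ is therefore $P_\rho$ for this subtable. The earlier observations are conditionally independent of $Y_B$. The same statements hold under $\mu_{\rm id}$, possibly with another $\rho$.

Given only the revealed history, both laws of $Y_B$ are thus mixtures of the laws $P_\rho$ for one common subtable. By joint convexity, their divergence is at most $f_{|B|}$. Adaptive composition completes the proof. ∎

## Appendix B. Proof of Theorem 3

We assume $\alpha>1$ until Section B.7.

### B.1 The Two-Token Experiment

Take two tokens at squared distance $s$. The statistic $\lambda=\langle Y_1-Y_2,w_1-w_2\rangle$ is sufficient. Its law is $\mathcal N(s,2s)$ when $\varphi$ is the identity, and $\mathcal N(-s,2s)$ otherwise. The divergence for the swap is therefore $b$. The log-likelihood ratio is the odd increasing function

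$$\ell(\lambda)=\ln\frac{\theta e^\lambda+1}{e^\lambda+\theta}\in(-\epsilon,\epsilon).$$

**Lemma 2.** The function $b_\alpha(\epsilon,s)$ is increasing and concave in $s$, and vanishes at $s=0$. The ratio $b_\alpha/\alpha$ is nonincreasing in $\alpha$.

*Proof.* We use a Rényi analogue of the mismatched estimation identity [14]. Put $c_\pm(\lambda)=\cosh((\lambda\pm\epsilon)/2)$ and $F=c_+^\alpha c_-^{-a}$. For $\lambda\sim\mathcal N(0,2s)$,

$$e^{ab}=e^{-s/4}\,\mathbb EF(\lambda)/\cosh(\epsilon/2).$$

Direct differentiation gives

$$F''=\big(\tfrac14+a\alpha v^2\big)F,\qquad v(\lambda)=\frac{\sinh\epsilon}{\cosh\lambda+\cosh\epsilon}.$$

The heat equation $\partial_s\mathbb EF=\mathbb EF''$ now yields

$$\partial_s(b_\alpha/\alpha)=\mathbb E[Fv^2]/\mathbb EF>0.$$

The right side is the mean of the decreasing function $v^2$ under the density on $(0,\infty)$ proportional to

$$e^{-\lambda^2/(4s)}\sqrt{c_+c_-}\,\cosh\big((\alpha-\tfrac12)\ell(\lambda)\big).$$

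Increasing $s$ or $\alpha$ multiplies this density by an increasing function of $\lambda$, which lowers the mean. This gives concavity in $s$. Integrating from $s=0$ gives the claim about $\alpha$. ∎

In particular, $f_1=0$ and $f_2=b$. Taking the cycles of $\sigma$ as the blocks in Theorem 2 gives

$$\Delta(\sigma)\le\sum_{\text{cycles }C\text{ of }\sigma}f_{|C|}.\tag{3}$$

For an involution $\sigma$, this reads $\Delta(\sigma)\le|\sigma|b$, which proves Part 3.

### B.2 Proof of Part 2

On $\mathbb Z_k$, the cycle $i\mapsto i+1$ is the reflection $i\mapsto-1-i$ followed by the reflection $i\mapsto-i$. These consist of $\lfloor k/2\rfloor$ and $\lceil k/2\rceil-1$ transpositions. Hence every $\sigma$ factors as $\sigma'h$, where $\sigma',h$ are involutions, $|\sigma'|+|h|=|\sigma|$, and $|\sigma'|\le|h|$.

Applying Theorem 2 with the transpositions of $h$ as blocks gives

$$\Delta(\sigma)\le|\sigma'|r+|h|b\le|\sigma|(b+r)/2.$$

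Next, [6, Lemma 5.2] with parameter 2 states that

$$D_\alpha(P\|Q)\le\tfrac{2\alpha}{2\alpha-1}D_{2\alpha-1}(P\|R)+D_{2\alpha}(R\|Q).$$

Take $(P,R,Q)=(P_{\rm id},P_h,P_\sigma)$. The bound for involutions and Lemma 2 give

$$\Delta_\alpha(\sigma)\le\tfrac{2\alpha}{2\alpha-1}|h|\,b_{2\alpha-1}+|\sigma'|\,b_{2\alpha}\le2|\sigma|\,b_\alpha .$$

For the last bound, minimizing a quadratic shows that

$$a\,u(\epsilon,s)=\min_{0\le\gamma\le a}\big[\gamma(1+\gamma)s+(a-\gamma)\epsilon\big].\tag{4}$$

For a table of $k$ tokens, $P_{\rm id}/P_\sigma\le\theta^{k-1}$ pointwise. Any two Gaussian components have means at squared distance at most $ks$. By joint convexity, for $0\le\gamma\le a$,

$$\int P_{\rm id}^\alpha P_\sigma^{-a}\le\theta^{(k-1)(a-\gamma)}\int P_{\rm id}^{1+\gamma}P_\sigma^{-\gamma}\le\theta^{(k-1)(a-\gamma)}e^{\gamma(1+\gamma)ks/2}.$$

For $k=2$ this gives $b\le u(\epsilon,s)$. For $k\ge3$ we have $k/2\le\frac34(k-1)$, so $f_k\le(k-1)u(\epsilon,3s/4)$. By (3),

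$$\epsilon^*_\alpha\le\max\{b,\ u(\epsilon,3s/4)\}\le u(\epsilon,s).\tag{5}$$

This proves Part 2.

### B.3 Lower Estimates for $b$, and Case (b)

Let $\lambda\sim\mathcal N(s,2s)$ and $X=a^{-1}\ln\mathbb Ee^{a\ell(\lambda)}\le\epsilon$. Since $\ell\ge-\epsilon$, we have $e^{ab}\ge pe^{aX}+qe^{-a\epsilon}$. Jensen's inequality gives

$$b\ge pX-q\epsilon\ge X-2q\epsilon.\tag{6}$$

Tilting the law of $\lambda$ by $e^{\gamma\lambda}$ produces $\mathcal N((1+2\gamma)s,2s)$, with normalizer $e^{\gamma(1+\gamma)s}$.

*Case (b).* We have $e^{\ell(\lambda)}\ge e^\lambda/(1+e^{\lambda-\epsilon})$. Tilting with $\gamma=a$ and applying Jensen's inequality gives

$$X\ge\alpha s-\ln(1+e^{2\alpha s-\epsilon}).$$

Let $s_0=\epsilon/(2\alpha)$ and $\epsilon\ge6$. Then $\ln2+2q\epsilon<3/4\le\epsilon/8$, so (6) gives $b(\epsilon,s_0)\ge\frac34\alpha s_0$. By concavity, every $s\le s_0$ satisfies

$$b(\epsilon,s)\ge\tfrac34\alpha s\ge u(\epsilon,3s/4).$$

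Now (5) proves case (b).

The following estimate is needed for case (c).

**Lemma 3.** $b(\epsilon,s)\ge u(\epsilon,s)-\sqrt s-2$.

*Proof.* Let $\gamma$ attain the minimum in (4), and put $\xi=\lambda-\epsilon$. Use $\ell(\lambda)\ge\min\{\lambda,\epsilon\}-\ln2$, tilt by $e^{\gamma\lambda}$, and apply Jensen's inequality. This gives

$$aX\ge au-a\ln2-\gamma\,\mathbb E_{\rm tilt}\xi^+-(a-\gamma)\,\mathbb E_{\rm tilt}\xi^-.$$

The tilted mean of $\xi$ is $(1+2\gamma)s-\epsilon$. By optimality of $\gamma$, it is nonpositive if $\gamma>0$ and nonnegative if $\gamma<a$. Each expectation with a nonzero coefficient is therefore at most $\sqrt{s/\pi}$. Now apply (6), using $\ln2+2q\epsilon<2$. ∎

### B.4 Reduction to Three and Four Tokens

Let $J=K-e^{ab}$. This measures the effect of the noise on one swap.

**Lemma 4.** Suppose that $r\le2b$. Suppose also that, for $k\in\{3,4\}$, every $k$-cycle $\sigma$ on a table of $k$ tokens with squared diameter at most $s$ satisfies

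$$e^{a\Delta(\sigma)}\le K^{k-1}-(2k-4)K^{k-2}J.\tag{7}$$

Then $\epsilon_\alpha^*\le b$ for every $n$.

*Proof.* Bernoulli's inequality gives $1-(2k-4)J/K\le(e^{ab}/K)^{2k-4}$. Thus (7) gives $\Delta(\sigma)\le2b$ for $k=3$, and $\Delta(\sigma)\le4b-r$ for $k=4$. By (3), all other elements of $S_3$ and $S_4$ have $\Delta\le2b$. Since $b\le r\le2b$,

$$f_3\le2b,\qquad f_4\le4b-r\le3b .$$

Now take any $\sigma\in S_n$. Cut each cycle, of length $4t+i$ with $1\le i\le4$, into $t$ consecutive blocks of size 4 and one of size $i$. Let $h$ rotate each block by one step. On this cycle, $\sigma'=\sigma h^{-1}$ permutes the first points of the $t+1$ blocks cyclically and fixes the rest, so it has length $t$. The contribution of this cycle to the bound of Theorem 2 is at most

$$tr+t(4b-r)+(i-1)b=(4t+i-1)b .$$

Summing over cycles gives $\Delta(\sigma)\le|\sigma|b$. ∎

To verify (7), we need a representation of $J$. Define

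$$j(y)=\Psi(p,q)+y\Psi(q,p)-\Psi(p+qy,\,q+py),\qquad y\ge0.$$

This function is concave and nonnegative, with $j(0)=0$. It is therefore nondecreasing. Put $m=\sqrt{2s}$ and $y(z)=e^{mz-m^2/2}$. The likelihood ratio of $\mathcal N(-s,2s)$ to $\mathcal N(s,2s)$ is distributed under the latter as $y(G)$, with $G$ standard normal. Hence

$$J=\mathbb E\,j(y(G)).$$

Direct computation gives $j(1)=K-1$ and

$$
\begin{aligned}
j'(0)&=p\,(a\theta^\alpha-\alpha\theta^{a-1}+\theta^{-\alpha})\le a\theta^\alpha,\\
j(\infty)&=q\,(\theta^\alpha-\alpha\theta^{1-a}+a\theta^{-\alpha})\le K.
\end{aligned}\tag{8}
$$

The two expressions in parentheses are nonnegative and sum to $\alpha(\theta^a-\theta^{-a})(\theta-\theta^{-1})$. By the arithmetic–geometric mean inequality and $\theta^a-\theta^{-a}\le2(\theta^a-1)$,

$$\sqrt{j'(0)j(\infty)}\le\frac{\alpha(\theta^a-1)(\theta-1)}{\sqrt\theta}\le2\alpha\sqrt\theta\,(K-1).$$

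The last step uses $K-1=(\theta^a-1)(\theta-\theta^{-a})/(1+\theta)$. We also have $j(y)\le\min\{j'(0)y,\,j(\infty)\}\le\sqrt{j'(0)j(\infty)y}$ and $\mathbb E\sqrt{y(G)}=e^{-s/4}$. Therefore

$$J\le\delta(K-1),\qquad\delta:=2\alpha\sqrt\theta\,e^{-s/4}.\tag{9}$$

If $\delta\le1$, then $e^{ab}\ge1+(1-\delta)(K-1)\ge K^{1-\delta}$. Thus $b\ge(1-\delta)r$, as stated in Remark 1.

### B.5 Proof of Case (a)

The hypothesis says that $\delta\le1/(12\theta)$. This gives $r\le2b$ and, by (9),

$$4J\le(K-1)/(\theta+2).$$

We compute the noiseless divergence for a $k$-cycle $\sigma$. The pairs $(\operatorname{cyc}\varphi,\operatorname{cyc}(\varphi\sigma^{-1}))$ occur as follows.

- For $k=3$, the pairs $(3,1),(1,3),(1,1)$ occur once each, and $(2,2)$ occurs three times.
- For $k=4$, the pairs $(4,1),(1,4)$ occur once each, $(3,2),(2,3)$ six times each, and $(2,1),(1,2)$ five times each.

A pair $(i,i')$ contributes $\theta^{\alpha i-ai'}/(\theta)_k$. Summing gives

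$$e^{aD_\alpha(\mu_{\rm id}\|\mu_\sigma)}=K^{k-1}\big(1-\kappa_k(1-K^{-2})\big),\qquad\kappa_3=\frac1{\theta+2},\quad\kappa_4=\frac{3\theta+5}{(\theta+2)(\theta+3)} .$$

Both coefficients are at least $1/(\theta+2)$, and $1-K^{-2}\ge(K-1)/K$. By data processing,

$$e^{a\Delta(\sigma)}\le K^{k-1}-4K^{k-2}J.$$

This implies (7), so Lemma 4 proves case (a).

### B.6 Proof of Case (c)

Fix $\alpha$ and let $\epsilon\to\infty$. Every $o(1)$ below is uniform in $s$ and in the table. Case (b) covers $s\le\epsilon/(2\alpha)$.

*The range $\epsilon/(2\alpha)\le s\le5\epsilon/4$.* The function $u$ is homogeneous of degree one. Also, $u(1,c)$ is continuous, strictly increasing for $c\le1$, and constant afterwards. On the compact interval $c\in[1/(2\alpha),5/4]$ we have $3c/4<1$. Hence

$$u(\epsilon,s)-u(\epsilon,3s/4)\ge\kappa\epsilon$$

for some $\kappa=\kappa(\alpha)>0$. For large $\epsilon$, Lemma 3 then gives $b\ge u(\epsilon,3s/4)$, and (5) applies.

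*The range $s\ge5\epsilon/4$.* For large $\epsilon$, Lemmas 2 and 3 give $b\ge b(\epsilon,\epsilon)\ge\epsilon-\sqrt\epsilon-2\ge r/2$. It remains to prove (7). We show that each of the $\binom k2$ transpositions yields a saving of nearly $K^{k-2}J$, and that these savings overlap little.

**Step 1: the saving from one transposition.** Let $\sigma\in S_k$ be a $k$-cycle, and let $N_\varphi$ be the density of $Y$ given $\varphi$. For every transposition $\tau$,

$$\big(\mu_{\rm id}({\rm id}),\mu_{\rm id}(\tau)\big)=\frac{(\theta^k,\theta^{k-1})}{(\theta)_k},\qquad\big(\mu_\sigma({\rm id}),\mu_\sigma(\tau)\big)=\frac{(\theta,\theta^2)}{(\theta)_k}.$$

Apply subadditivity of $\Psi$ to the two mixtures, keeping the components ${\rm id}$ and $\tau$ together. Pointwise,

$$\Psi(P_{\rm id},P_\sigma)\le\sum_\varphi\Psi\big(\mu_{\rm id}(\varphi),\mu_\sigma(\varphi)\big)N_\varphi-A\,N_{\rm id}\,j(N_\tau/N_{\rm id}),$$

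where, using $K\le\theta^a$,

$$A=\theta^{(k-2)a}\,\frac{\theta^{k-1}(1+\theta)}{(\theta)_k}\ge(1-o(1))K^{k-2}.$$

Choose the best $\tau$ at each point, integrate, and apply Theorem 1. This gives

$$e^{a\Delta(\sigma)}\le K^{k-1}-A\,\mathbb E_{N_{\rm id}}\max_\tau j(N_\tau/N_{\rm id}).\tag{10}$$

**Step 2: passing to the largest distance.** For $\tau=(i\,i')$, put $m_\tau=\sqrt2\|w_i-w_{i'}\|\le m$. Let $e_\tau$ be a unit vector along $w_i-w_{i'}$, chosen arbitrarily if this vector is zero. Under $N_{\rm id}$,

$$N_\tau/N_{\rm id}=e^{m_\tau G_\tau-m_\tau^2/2},\qquad G_\tau=\langle Z_{i'}-Z_i,e_\tau\rangle/\sqrt2 .$$

This ratio is at least $y(G_\tau)$ when $G_\tau\le m/2$, and at least 1 otherwise. Since $j(1)=K-1$ and $j\le K$, it follows that

$$j(N_\tau/N_{\rm id})\ge(1-1/K)\,j(y(G_\tau)).\tag{11}$$

**Step 3: the saving comes from large values of $G$.** Let $z_0=(s-\epsilon)/m$, so that $y(z_0)=1/\theta$. Then $\sqrt{s/50}\le z_0\le m$, and in particular $z_0\to\infty$. The definition of $j$ gives $j(1/\theta)=(1-2^{-a}+o(1))\theta^a$.

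By concavity, $j(y)\ge\theta j(1/\theta)\,y$ for $y\le1/\theta$. Also $\mathbb E[y(G);G\le z]=\Phi(z-m)$. Together with (8), these give

$$\frac{\mathbb E[j(y(G));G<3]}{J}\le\frac{a\theta^\alpha\,\Phi(3-m)}{\theta j(1/\theta)\,\Phi(z_0-m)}=O\big(e^{-(z_0-3)^2/2}\big)=o(1).\tag{12}$$

Here we used $\Phi(z-t)\le e^{-t^2/2}\Phi(z)$ for $z\le0\le t$.

**Step 4: the overlap is small.** The $G_\tau$ are jointly Gaussian and standard. Two distinct transpositions share at most one point, so the correlation $\varrho$ of $G_\tau$ and $G_{\tau'}$ satisfies $|\varrho|\le1/2$. For $z\ge3$,

$$\Pr(G_{\tau'}\ge z\mid G_\tau=z)=\Phi\Big(-z\sqrt{\tfrac{1-\varrho}{1+\varrho}}\Big)\le\Phi(-\sqrt3)<\tfrac1{20}.$$

There are at most five other transpositions. Given $G_\tau=z\ge3$, the variable $G_\tau$ is therefore the strict maximum with probability at least $3/4$. These events are disjoint for different $\tau$. By (11), (12) and $K\to\infty$,

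$$\mathbb E_{N_{\rm id}}\max_\tau j(N_\tau/N_{\rm id})\ge\Big(\frac34-o(1)\Big)\binom k2J .$$

For $k\in\{3,4\}$ we have $2k-4=\frac23\binom k2$. Hence (10) implies (7) for large $\epsilon$, and Lemma 4 proves case (c).

### B.7 Proof of Case (d)

With $\tau_j,\sigma_j$ as in Section A.3,

$$\Delta_1(\sigma)=\sum_{j=1}^{|\sigma|}\mathbb E_{P_{\rm id}}\ln\big(P_{\sigma_{j-1}}/P_{\sigma_j}\big).$$

We show that each term is at most $b_1$. This also gives Part 3 for $\alpha=1$.

Let $\tau_j=(i\,i')$ and $V=(Y_i-Y_{i'})/\sqrt2$. Fix $Y_i+Y_{i'}$ and all other coordinates. Pair each $\varphi$ with $\varphi\tau_j$. Under every $\mu_\rho$, the two weights in a pair have ratio $p:q$ in some order. The corresponding means of $V$ are opposite, and have norm at most $m/2$, where $m=\sqrt{2s}$.

As a function of $V$, the density $P_{\sigma_{j-1}}$ is therefore proportional to

$$e^{-\|V\|^2/2}\big(pU(V)+qU(-V)\big),$$

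where $U$ is a positive combination of functions $e^{\langle v,V\rangle}$ with $\|v\|\le m/2$. The density $P_{\sigma_j}$ is its reflection in $V$. Their log-ratio is thus $\ell(\Lambda(V))$, where

$$\Lambda(V)=\ln U(V)-\ln U(-V)$$

is odd and $m$-Lipschitz.

Write $\mathcal N_v=\mathcal N(v,I)$. Under $P_{\rm id}$, condition also on the pair containing $\varphi$. Then $V\sim p\mathcal N_v+q\mathcal N_{-v}$ for some $\|v\|\le m/2$. Since $\ell$ and $\Lambda$ are odd,

$$\mathbb E\,\ell(\Lambda)=(p-q)\int_0^\infty\ell'(t)\big[\mathcal N_v(\Lambda>t)-\mathcal N_{-v}(\Lambda>t)\big]\,dt.\tag{13}$$

Gaussian isoperimetry [15] implies that an $m$-Lipschitz function of a standard Gaussian vector exceeds its median by $t$ with probability at most $\Phi(-t/m)$. Since $\Lambda$ has median 0 under $\mathcal N_0$, we get $\mathcal N_0(\Lambda>t)=\Phi(-z)$ for some $z\in[t/m,\infty]$. By the Neyman–Pearson lemma, the bracket in (13) is at most

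$$\Phi(-z+\|v\|)-\Phi(-z-\|v\|)\le\Phi\Big(-\frac tm+\frac m2\Big)-\Phi\Big(-\frac tm-\frac m2\Big).$$

The last expression is exactly the bracket for the two-token experiment, in which $\Lambda\sim\mathcal N(\pm s,2s)$. Since $\ell'\ge0$, the right side of (13) is at most $b_1$. This completes the proof of Theorem 3. ∎

## Appendix C. Proof of the Lower Bounds

### C.1 Proof of Theorem 4

Choose $i,i'$ with $\|w_i-w_{i'}\|^2=s$. Let $x=(i,i',\dots,i')$ and $x'=(i',i,\dots,i)$, so that $d(x,x')=1$. From the output $(z,T)$, compute

$$\lambda=\langle T_{z_1}-T_{z_2},\,w_i-w_{i'}\rangle .$$

On input $x$, given the permutation $\pi$ of Lemma 1, this statistic is Gaussian with variance $2s$ and mean in $[-s,s]$. The mean is $s$ whenever $\pi$ fixes $i$ and $i'$. That event has probability

$$p'=\frac{\theta^2(\theta)_{n-2}}{(\theta)_n}=\frac{\theta^2}{(\theta+n-1)(\theta+n-2)}=\frac{e^{\epsilon_1'}}{1+e^{\epsilon_1'}} .$$

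Thus $\lambda$ stochastically dominates $B_+=p'\mathcal N(s,2s)+(1-p')\mathcal N(-s,2s)$. On input $x'$, it is stochastically dominated by the reflected law $B_-$.

Since $p'>1/2$, the ratio $B_+/B_-$ is increasing, so threshold tests are optimal for this pair. Both error probabilities of each threshold test are no larger for $(\mathcal M(x),\mathcal M(x'))$ than for $(B_+,B_-)$.

Blackwell's theorem for dichotomies [16] says that if one pair of laws matches or improves both errors of every test for a second pair, then the second pair is a post-processing of the first. Hence

$$D_\alpha(\mathcal M(x)\|\mathcal M(x'))\ge D_\alpha(B_+\|B_-)=b_\alpha(\epsilon_1',s).\qquad∎$$

### C.2 Proof of Proposition 5

Take $n=2$, $l=1$, hidden size 100, $\sigma_e=\sigma_h=1$ and $\epsilon_1=10$. In both $W_e$ and $W_h$, give token 1 the vector $(2,\dots,2)$ and token 2 the zero vector. Then $\epsilon_2=400\pi^2$, and

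$$\epsilon_{\rm old}=10-\frac1{16\pi^2}<9.994 .$$

In AloePri the server holds $\Pi W_e^\star\hat P$ and $\hat QW_h^\star\Pi^\top$. Here the stars denote noisy weights, $\Pi$ is the matrix of the key, and $\hat P\hat Q=I$ [1, Section 5.2]. The server can therefore compute $\Pi W_e^\star W_h^\star\Pi^\top$.

Let $X_1,X_2$ be the diagonal entries of $W_e^\star W_h^\star$. For independent standard normals $G,G'$,

$$\mathbb Ee^{GG'/2}=\sqrt{4/3},\qquad\mathbb Ee^{-(2+G)(2+G')/2}=\sqrt{4/3}\;e^{-4/3}.$$

Markov's inequality gives

$$\Pr(X_1\le X_2)\le\mathbb Ee^{(X_2-X_1)/2}=\big(\tfrac43e^{-4/3}\big)^{100}<e^{-100}.$$

Consider the event that the diagonal entry at the transmitted index is the larger one. The token is perturbed with probability $q=1/(1+e^{10})$, and $q+e^{-100}<e^{-10}$. The event thus has probability at least $1-e^{-10}$ on input 1, and at most $e^{-10}$ on input 2. The order-2 divergence between the server's views is at least

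$$\ln\frac{(1-e^{-10})^2}{e^{-10}}>9.9999.\qquad∎$$
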